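# On a short linear convergence proof for the Deterministic Federated Learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the linear convergence rates stated in [1] for the Deterministic Federated Learning algorithm in inexact Uzawa form. The tool is one textbook inequality, in which the square is completed in two ways. The proof covers both the exact local solve and $n$ steps of gradient descent, with the same hypotheses, parameters and norm as [1] and a slightly better constant. No convex conjugate, mollifier or Hessian is needed. A second short argument treats the original multiplier step $1/(n\gamma)$. It gives linear convergence for every $n\ge1$, and $O(\sqrt\kappa\log(1/\varepsilon))$ communication rounds for $n=\lceil\sqrt\kappa\rceil$, where $\kappa$ is the condition number.

## 1 Introduction

In *Federated learning* (FL), $N$ clients train a common model while their data stay local. Client $i$ holds a loss $f_i$ and a copy $X^i\in\mathbb R^d$ of the model, and the task is the consensus problem

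$$\min_{X^1=\cdots=X^N}\Big\{F(X):=\frac1N\sum_{i=1}^N f_i(X^i)\Big\},\qquad X=(X^1,\dots,X^N)\in\mathbb R^{Nd}. \tag{1}$$

Communication is expensive, so the clients take several gradient descent (GD) steps between two averagings. SCAFFOLD [5] and ProxSkip [6] correct these steps by a shift $H$. ProxSkip averages at random times and needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds in expectation. Its deterministic counterpart averages after every $n$ steps. Below, $P$ is the orthogonal projection that replaces each block of $X$ by the mean of all blocks.

> **Algorithm 1** Deterministic ProxSkip
>
> Choose $\gamma>0$, $n\ge1$, $Z_0=PZ_0$ and $H_0$ with $PH_0=0$. For $k=0,1,\dots$:
>
> 1. Starting from $Z_k$, take $n$ steps $X\leftarrow X-\gamma(\nabla F(X)-H_k)$, and call the result $X_{k+1}$.
> 2. Set $Z_{k+1}=PX_{k+1}$ and $H_{k+1}=H_k+\frac1{n\gamma}(Z_{k+1}-X_{k+1})$.

The manuscript [1] embeds this method in an inexact Uzawa family, Algorithm 2 below. Its main results are explicit rates for that family, with the exact local solve [1, Theorem 1] and with inexact local solves [1, Theorems 2 and 3]. The proof there passes to a Fenchel conjugate, uses mollification to obtain Hessians, and varies the primal and dual arguments separately. We know of no other proof of these rates. The alternative argument in [1, §6], adapted from [9], covers only the exact solve with a different multiplier step. Earlier, Jakovetić, Moura and Xavier [4] proved linear convergence of related augmented Lagrangian methods for twice differentiable losses.

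Our Theorems 1 and 2 recover the rates of [1] in a few lines each. We keep two ideas from earlier work: the orthogonality identity of [1], which we reprove, and the comparison of a warm-started local solve with the exact one, as in [1, 4]. The simplification is that every remaining estimate can be read off from a single vector, defined in (8).

Those rates concern a multiplier step different from $1/(n\gamma)$, so Theorem 3 treats Algorithm 1 itself, for all $n$ and all $\gamma\le1/L$, where $L$ is the smoothness constant. The analyses of SCAFFOLD in [3, 5], which allow more general settings, require $n\gamma=O(1/L)$ and give $O(\kappa\log(1/\varepsilon))$ rounds. Larger steps are allowed in [10], for a different shift and under Hessian similarity. Deterministic acceleration is obtained in [8] for a different primal-dual method. We have not found Theorem 3 in the literature.

Section 2 contains the preliminaries, §3 proves the rates of [1], and §4, which is independent of §3, deals with Algorithm 1. Norms and inner products are Euclidean. Our only assumption is that $F$ is $\lambda$-strongly convex and $L$-smooth with $0<\lambda\le L$, and we write $\kappa=L/\lambda$.

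## 2 Federated Learning as an inexact Uzawa method

### 2.1 Preliminaries on convex functions

We use two textbook facts [7, Theorems 2.1.5 and 2.1.12]. If $f$ is convex and $L$-smooth, then for all $x,y$,

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{2}$$

If $G$ is $a$-strongly convex and $b$-smooth, then for all $X,X'$ the differences $u=X-X'$ and $g=\nabla G(X)-\nabla G(X')$ satisfy

$$\|g\|^2+ab\|u\|^2\le(a+b)\langle g,u\rangle. \tag{3}$$

Only (3) is needed in §3, and only (2) in §4.

**Lemma 1.** *In the setting of (3), let*

$$q=\frac{b-a}{b+a},\qquad \gamma=\frac2{a+b},\qquad \omega=\frac{2ab}{a+b}=(1+q)a. \tag{4}$$

*Then $\|u-\gamma g\|\le q\|u\|$ and $\|g-\omega u\|\le q\|g\|$.*

*Proof.* Multiplying (3) by $\gamma^2$ and by $1-q^2=4ab/(a+b)^2$ gives, respectively,

$$\gamma^2\|g\|^2+(1-q^2)\|u\|^2\le2\gamma\langle g,u\rangle,\qquad (1-q^2)\|g\|^2+\omega^2\|u\|^2\le2\omega\langle g,u\rangle .$$

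These are the two claims, squared and expanded. □

Both bounds are classical: they express the contraction of a primal and of a dual gradient step.

### 2.2 The Augmented Lagrangian and the Uzawa iteration

Fix a penalty $r\ge0$. The local problem in round $k$ is to minimize

$$G(X)=F(X)+\langle H_k,Z_k-X\rangle+\frac r2\|Z_k-X\|^2. \tag{5}$$

This functional is $a$-strongly convex and $b$-smooth, where from now on

$$a=r+\lambda,\qquad b=r+L.$$

We denote its minimizer by $Y$.

> **Algorithm 2** Inexact Uzawa method
>
> Choose $r\ge0$, $\omega>0$, $Z_0=PZ_0$ and $H_0$ with $PH_0=0$. For $k=0,1,\dots$:
>
> 1. Compute an approximation $X_{k+1}$ of $Y$.
> 2. Set $Z_{k+1}=PX_{k+1}$ and $H_{k+1}=H_k+\omega(Z_{k+1}-X_{k+1})$.

The *exact*, or Gauss-Seidel (GS), solve is $X_{k+1}=Y$. The *$n$-step GD* solve takes $n$ steps $X\leftarrow X-\gamma\nabla G(X)$ from $Z_k$. Algorithm 1 is the GD case with $r=0$ and $\omega=1/(n\gamma)$. In [1], $Z_k$ is written $Kz_k$, and its update reduces to the averaging above because $PH_k=0$.

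Let $X_*$ solve (1) and put $H_*=\nabla F(X_*)$, so that $PX_*=X_*$ and $PH_*=0$. The errors are

$$E_k^X=X_k-X_*,\qquad E_k^Z=Z_k-X_*,\qquad E_k^H=H_k-H_*,$$

and, as in [1], we measure them by

$$\mathcal E_k=\big(\|E_k^H\|^2+\omega^2\|E_k^Z\|^2\big)^{1/2}.$$

**Lemma 2.** *For any $\omega>0$ and any local solve,*

$$\|E_k^H+tE_k^Z\|\le\mathcal E_k\qquad\text{whenever }|t|\le\omega, \tag{6}$$

$$\mathcal E_{k+1}=\|E_k^H-\omega E_{k+1}^X\|. \tag{7}$$

*Proof.* Step 2 preserves $PZ_k=Z_k$ and $PH_k=0$, so $E_k^Z\perp E_k^H$ for all $k$. This gives (6), with equality when $|t|=\omega$. The multiplier update reads $E_{k+1}^H-\omega E_{k+1}^Z=E_k^H-\omega E_{k+1}^X$, and taking norms gives (7). □

## 3 Convergence analysis of Algorithm 2

In this section $q,\gamma,\omega$ are given by (4), which are the parameters of [1]. In particular $0\le r<\omega$. Fix $k$ and write

$$h=E_k^H,\qquad z=E_k^Z,\qquad y=Y-X_*.$$

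By (5), $\nabla G(X_*)=-(h+rz)$, while $\nabla G(Y)=0$. The second bound of Lemma 1, for the points $Y$ and $X_*$, therefore says that

$$w:=h+rz-\omega y\qquad\text{satisfies}\qquad\|w\|\le q\|h+rz\|. \tag{8}$$

### 3.1 Linear convergence for the exact local solve

**Theorem 1.** *For every $r\ge0$, Algorithm 2 with the exact solve satisfies $\mathcal E_{k+1}\le\rho_{GS}\,\mathcal E_k$ and $\|E_{k+1}^X\|\le\mathcal E_k/(r+\lambda)$, where*

$$\rho_{GS}^2=q^2+\frac{r^2}{a^2}=\Big(\frac{L-\lambda}{2r+L+\lambda}\Big)^2+\Big(\frac r{r+\lambda}\Big)^2 .$$

*Proof.* By (8), the identity $1+q=\omega/a$ and the Cauchy-Schwarz inequality,

$$\|h-\omega y\|=\|w-rz\|\le q\|h\|+\frac ra\,\omega\|z\|\le\rho_{GS}\,\mathcal E_k. \tag{9}$$

Since $E_{k+1}^X=y$, the left side is $\mathcal E_{k+1}$ by (7). Moreover, (8) and (6) give $\omega\|y\|=\|h+rz-w\|\le(1+q)\mathcal E_k$, that is, $\|y\|\le\mathcal E_k/a$. □

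The ranges of $r$ listed in [1, Theorem 1] follow from the formula for $\rho_{GS}$. If $\lambda=L$, then $\rho_{GS}=r/a<1$ for every $r$.

**Corollary 1.** *Let $\lambda<L$. Then $\rho_{GS}<1$ for $r>L^2/(8\lambda)$, and also for $0\le r\le r_{\rm opt}$, where $r_{\rm opt}>0$ is the first critical point of $r\mapsto\rho_{GS}^2$.*

*Proof.* The first range follows from $q^2\le L^2/(4a^2)$ and $1-r^2/a^2\ge2r\lambda/a^2$. At $r=0$, the function $\rho_{GS}^2$ is less than $1$ and has negative derivative, and it tends to $1$ as $r\to\infty$. Hence it has a first critical point, up to which it decreases. □

### 3.2 Linear convergence for the inexact local solve

**Theorem 2.** *For every $r\ge0$ and any local solve,*

$$\mathcal E_{k+1}\le\rho_{GS}\,\mathcal E_k+\omega\|X_{k+1}-Y\|. \tag{10}$$

*For the $n$-step GD solve with any $n\ge1$,*

$$\mathcal E_{k+1}\le\big(\rho_{GS}+(1+q)q^n\big)\mathcal E_k\le\big(\rho_{GS}+2q^n\big)\mathcal E_k. \tag{11}$$

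*Proof.* By (7), $\mathcal E_{k+1}\le\|h-\omega y\|+\omega\|X_{k+1}-Y\|$. Estimate (9) does not involve $X_{k+1}$, so (10) follows. By the first bound of Lemma 1, each GD step multiplies the distance to $Y$ by at most $q$. The initial distance is $\|Y-Z_k\|=\|y-z\|$. Hence, by (8) and (6),

$$\omega\|X_{k+1}-Y\|\le q^n\|\omega y-\omega z\|=q^n\|h-(\omega-r)z-w\|\le q^n(1+q)\,\mathcal E_k .\qquad\square$$

Inequality (10) contains [1, Theorem 2], and the last bound in (11) is [1, Theorem 3].

**Remark 1.** The proof also repairs a step in [1]. The constant $2$ is derived there from inequality (64), which asserts $8b^2/(a+b)^2\le2$. The left side equals $2(1+q)^2$, so that inequality fails whenever $\lambda<L$. By (11), the stated rate is nevertheless correct.

**Remark 2.** Whenever $\rho_{GS}<1$, (11) gives linear convergence as soon as $2q^n<1-\rho_{GS}$. For $r=0$ we have $\rho_{GS}=q$ and $(1-q)/2=1/(\kappa+1)$, so for $\kappa>1$ the condition becomes

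$$n>\frac{\log(\kappa+1)}{\log[(\kappa+1)/(\kappa-1)]}.$$

This is the threshold of [1, Remark 3] at $r=0$. Its analogue for $r>0$, with $b/a$ in place of $\kappa$, does not follow from the rate in [1], and we do not claim it.

## 4 Convergence analysis of Algorithm 1

We now take $r=0$ and $\omega=1/(n\gamma)$, and no longer use the parameters (4). For this multiplier step, no comparison with the exact solve is needed, and $n$ need not be large.

**Theorem 3.** *For every $n\ge1$ and $0<\gamma\le1/L$, Algorithm 1 satisfies*

$$\|E_{k+1}^H\|^2+\big(1+(n-1)\gamma\lambda\big)\omega^2\|E_{k+1}^Z\|^2\le\Big(1-\frac1n\Big)\|E_k^H\|^2+(1-\gamma\lambda)\,\omega^2\|E_k^Z\|^2. \tag{12}$$

*Consequently, $\Psi_k=\|E_k^H\|^2+(1+(n-1)\gamma\lambda)\omega^2\|E_k^Z\|^2$ satisfies*

$$\Psi_{k+1}\le\theta\,\Psi_k,\qquad\theta=\max\Big\{1-\frac1n,\ \frac{1-\gamma\lambda}{1+(n-1)\gamma\lambda}\Big\}<1 .$$

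*Proof.* Let $h=E_k^H$, and define

$$\varphi(x)=F(X_*+x)-F(X_*)-\langle H_*,x\rangle,\qquad\psi(x)=\varphi(x)-\langle h,x\rangle .$$

Let $x_0=E_k^Z,\ x_1,\dots,\ x_n=E_{k+1}^X$ be the local iterates minus $X_*$. They satisfy $x_{\ell+1}=x_\ell-\gamma\nabla\psi(x_\ell)$, so $\psi(x_\ell)$ is nonincreasing by the upper bound in (2).

Since $\varphi(0)=0$ and $\nabla\varphi(0)=0$, the lower bound in (2) with $y=0$ gives $\langle\nabla\varphi(x),x\rangle\ge\varphi(x)+\frac\gamma2\|\nabla\varphi(x)\|^2$. Therefore

$$\begin{aligned}\|x_{\ell+1}-\gamma h\|^2=\|x_\ell-\gamma\nabla\varphi(x_\ell)\|^2&\le\|x_\ell\|^2-2\gamma\varphi(x_\ell)\\&=\|x_\ell-\gamma h\|^2-\gamma^2\|h\|^2-2\gamma\psi(x_\ell).\end{aligned}$$

Use the first line for $\ell=0$ and the second for $\ell=1,\dots,n-1$. Summing and using $\psi(x_\ell)\ge\psi(x_n)$, we get

$$\|x_n-\gamma h\|^2+(n-1)\big(\gamma^2\|h\|^2+2\gamma\psi(x_n)\big)\le\|x_0\|^2-2\gamma\varphi(x_0).$$

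Substituting the definition of $\psi$ and completing the square turns this into

$$\|x_n-n\gamma h\|^2+2(n-1)\gamma\varphi(x_n)\le n(n-1)\gamma^2\|h\|^2+\|x_0\|^2-2\gamma\varphi(x_0).$$

Multiply by $\omega^2=(n\gamma)^{-2}$. By (7), the first term becomes $\mathcal E_{k+1}^2$. Strong convexity gives $2\varphi(x_0)\ge\lambda\|E_k^Z\|^2$ and $2\varphi(x_n)\ge\lambda\|Px_n\|^2=\lambda\|E_{k+1}^Z\|^2$, which yields (12). Its right side is at most $\theta\Psi_k$. □

**Corollary 2.** *For $\gamma=1/L$ and $n=\lceil\sqrt\kappa\rceil$, Algorithm 1 reaches $\Psi_k\le\varepsilon\Psi_0$ as soon as $k\ge(\sqrt\kappa+2)\log(1/\varepsilon)$.*

*Proof.* The second entry in the definition of $\theta$ equals $1-n/(\kappa+n-1)$. Since $\kappa\le n^2$, we obtain $\theta\le1-1/(n+1)\le1-1/(\sqrt\kappa+2)$. □

**Remark 3.** The functional $\Psi_k$ is a reweighting of the Lyapunov function of [6]. Telescoping distances along monotone function values is the standard proof of the last-iterate bound for GD; see, e.g., [2]. That bound is applied to the shifted local objectives of SCAFFOLD in [10], and the lower bound in (2) also plays a central role in [3]. The additional observation here is that, for $\omega=1/(n\gamma)$, the telescoped sum completes exactly to the square in (7).

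**Remark 4.** Corollary 2 justifies the choice $n\approx\sqrt\kappa$ suggested in [1, Remark 4]. That suggestion rests on [1, Corollary 1], which states without proof the factor $1-1/n+2q^n$ for $r=0$ and $\omega=\lambda/n$. This factor is not valid in general. For $F=\frac L2\|\cdot\|^2$, $\gamma=2/(\lambda+L)$, $Z_0=0$ and $H_0\ne0$, each round multiplies $\mathcal E_k$ by $1-(1-(-q)^n)/(n\kappa)$, which is larger when $\kappa>1$ and $n$ is large. Theorem 3 takes the place of that corollary.
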